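\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\preuve}{\noindent\textit{Proof -~}}
\newcommand{\findemo}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{center}
{\Large\textbf{Inverse error estimates for a regularization\\ of ill-posed bilevel problems}}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An ill-posed bilevel problem can be regularized by adding to the follower's cost $\eps$ times the square of the leader's objective. We ask what an error estimate for this method implies about the problem. With no error bound assumption, we prove that an error $O(\eps)$ in $L^r$ forces the pessimistic objective to lie in $W^{1,2r/(r+1)}$, or in $BV$ if $r=1$, and that an error $o(\eps)$ occurs only in a degenerate case. For one leader variable these spaces describe exactly the objectives that allow the estimate. For several variables we characterize those that allow a uniform or an almost everywhere estimate.
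\end{abstract}

\section{Introduction}

When the follower of a bilevel problem has several best responses, a cautious leader counts on the worst one. The resulting objective may be discontinuous, so it is usually approximated. One method, which goes back to Molodtsov \cite{Mo,LM}, makes the follower slightly hostile to the leader. Bergounioux and Haddou \cite{BH} do this with the square of the leader's objective.

Let $K\subset\R^d$ be compact and convex, with nonempty interior $\Omega$. A \emph{problem} consists of a nonempty compact convex set $C\subset\R^n$ and two functions $f(y,x)$, $h(y,x)$. They are of class $\mathcal C^2$ near $K\times C$ and convex in $x$, and $f>0$ on $K\times C$. The \emph{pessimistic objective}, which the leader maximizes on $K$, is
$$v(y)=\min\{f(y,x)\mid x\in\cS(y)\},\qquad \cS(y)=\operatorname*{argmin}_{C}h(y,\cdot).$$
The \emph{regularized objective} is
$$v_\eps(y)=f(y,x)\quad\text{for } x\in\cS_\eps(y)=\operatorname*{argmin}_{C}\,(h+\eps f^2)(y,\cdot).$$
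It is single valued and continuous, and it increases pointwise to $v$ as $\eps\downarrow0$ \cite[Lemmas 2.1, 2.3, 3.2, 4.1]{BH}. In particular $v$ is lower semicontinuous (lsc).

Rates for this kind of regularization are derived from error bounds on the lower level. This is done at the optimal decision in \cite{BH}, for a fixed decision in \cite{FT,SSJ}, and with varying $y$ in \cite{KKWN}. Error bounds also give the Lipschitz continuity \cite{CXZ} or weak convexity \cite{CLS} of objectives such as $v$. Without them, essentially any semicontinuous function can occur \cite{BLPV}.

We ask the converse question: \emph{for which functions $v$ is there a problem with pessimistic objective $v$ on which the method converges at a given rate?} We measure the error over all of $K$, in the norm $\|\cdot\|_r$ of $L^r(K)$. The linear rate turns out to be critical.
\begin{itemize}
\item A uniform error $O(\eps\log^2\eps)$ is compatible with a nowhere differentiable $v$ (Remark \ref{takagi}).
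\item An error $O(\eps)$ in $L^r$ forces $v\in W^{1,p}$ with $p=2r/(r+1)$, or $v\in BV$ if $r=1$ (Theorem \ref{inverse}). For $d=1$ the converse holds (Theorem \ref{one}).
\item An error $o(\eps)$ in $L^1$ forces $\nabla v=\nabla_yf$ almost everywhere. The follower's reaction then has no marginal effect on the leader (Corollary \ref{satur}).
\end{itemize}

To our knowledge, no regularity of a bilevel objective has been deduced from a convergence rate before. Converse and saturation results are classical for Tikhonov regularization \cite{N}, where they concern one fixed equation. Sobolev spaces have been described by rates of mollification, for instance in \cite{PPR}. The closest regularity result we know is due to Ross and Witt Nystr\"om \cite{RW}. They use Alexandrov's theorem to show that the argmin of a jointly semiconvex function, strongly convex in the minimized variable, is differentiable almost everywhere. Here the lower level may be degenerate and $v$ may jump.

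Section 2 compares the regularization with a Bregman envelope. Section 3 derives regularity from error estimates. Section 4 proves the converse statements and determines the regularity of $v_\eps$ itself.

\section{The penalized problem}

We set $F=f^2$, $w=v^2$ and $w_\eps=v_\eps^2$. Since $f$ is bounded and bounded away from $0$, the errors $w-w_\eps$ and $v-v_\eps$ are comparable. Subtracting a multiple of $|y|^2$ from $h$ changes neither $\cS$ nor $\cS_\eps$. So we assume that $h$ is concave in $y$, and we put $M=\max_{K\times C}|\nabla_yh|$. The letter $c$ denotes positive constants independent of $\eps$, $y$ and $z$.

We choose a Borel map $y\mapsto x(y)\in\cS(y)$ with $f(y,x(y))=v(y)$. It exists because the admissible pairs form a Borel set with nonempty compact sections. We put $b(y)=\nabla_yF(y,x(y))$ and
$$g_\eps(y)=\frac1\eps\Big(\min_C(h+\eps F)(y,\cdot)-\min_Ch(y,\cdot)\Big).$$

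\begin{lemme}\label{compare}
We have $w_\eps\le g_\eps\le w$ and $w-w_\eps\le2(w-g_{2\eps})$. For $\eps\le1$, the function $g_\eps$ is $c/\eps$-Lipschitz.
\end{lemme}
\preuve Let $x_\eps\in\cS_\eps(y)$ and $\delta=h(y,x_\eps)-\min_Ch(y,\cdot)\ge0$. Then $g_\eps=w_\eps+\delta/\eps$, and testing with $x(y)$ gives $g_\eps\le w$. Hence $\delta\le\eps(w-w_\eps)$. Testing with $x_\eps$ gives $g_{2\eps}\le w_\eps+\delta/(2\eps)\le(w+w_\eps)/2$. Finally, both minima are uniformly Lipschitz in $y$. \findemo

We call \emph{potential} a function $\psi:K\to\R$ together with a bounded map $q:K\to\R^d$ such that
$$B(y,z):=\psi(y)-\psi(z)-q(z)\cdot(y-z)\ge0\qquad\forall y,z\in K.$$
Then $\psi$ is convex and Lipschitz, $q=\nabla\psi$ almost everywhere, and $B$ is a Bregman distance. Potentials can be added, and $\psi(y)=|y|^2$ gives $B=|y-z|^2$.

\begin{lemme}\label{two}
The pair $\psi(y)=-\min_Ch(y,\cdot)$, $q(z)=-\nabla_yh(z,x(z))$ is a potential with $|q|\le M$. For all $y,z\in K$ and $\eps>0$,
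\begin{equation}\label{key}
g_\eps(y)\le w(z)+b(z)\cdot(y-z)+c|y-z|^2+\frac{B(y,z)}{\eps}.
\end{equation}
\end{lemme}
\preuve By concavity in $y$, we have $0\le h(y,x(z))+\psi(y)\le B(y,z)$. Testing with $x(z)$ gives $g_\eps(y)\le F(y,x(z))+B(y,z)/\eps$. We conclude by Taylor's formula for $F(\cdot,x(z))$. \findemo

The next lemma shows that (\ref{key}) is essentially the only constraint. Given a function $v$ and a potential, define
$$e_\lambda(y)=\sup_{z\in K}\Big[v(y)-v(z)-\frac{B(y,z)}\lambda\Big]\ge0 .$$
This is the error of a Bregman--Moreau envelope of $v$, see \cite{BDL}.

\begin{lemme}\label{realize}
Let $v:K\to(0,\infty)$ be bounded and lsc, and take a potential with $B(y,z)\ge|y-z|^2$. There is a problem with $n=d+2$, $f$ linear and $h$ affine in each variable, whose pessimistic objective is $v$ and such that
$$v-v_\eps\le2e_\lambda\qquad\text{for }\lambda=4\eps\sup v.$$
\end{lemme}
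\preuve Write $x=(a,s,t)\in\R^d\times\R\times\R$, and set $h(y,x)=s-a\cdot y$ and $f(y,x)=t$. Let $C$ be the closed convex hull of the points
$$X(z)=\big(q(z),\ q(z)\cdot z-\psi(z),\ v(z)\big),\qquad z\in K.$$
It is compact, and $f\ge\min v>0$ on it. Since $h(y,X(z))+\psi(y)=B(y,z)$, the inequalities
\begin{equation}\label{affine}
h(y,x)+\psi(y)\ge0,\qquad h(y,x)+\psi(y)\ge\lambda\big(v(y)-t-e_\lambda(y)\big)
\end{equation}
hold at every $X(z)$, for all $\lambda>0$. They are affine in $x$, so they hold on $C$.

The first one is an equality at $X(y)$. Hence $X(y)\in\cS(y)$, and $t\ge v(y)-e_\lambda(y)$ on $\cS(y)$. Since $v$ is bounded and lsc and $B\ge|y-z|^2$, we have $e_\lambda(y)\to0$ as $\lambda\to0$. So the pessimistic objective is $v$.

Now let $\lambda=4\eps\sup v$. Comparing $x_\eps\in\cS_\eps(y)$ with $X(y)$ gives
$$h(y,x_\eps)+\psi(y)\le\eps(v^2-v_\eps^2)(y)\le\tfrac\lambda2(v-v_\eps)(y).$$
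The second inequality in (\ref{affine}) then yields $v-v_\eps-e_\lambda\le\frac12(v-v_\eps)$. \findemo

\section{Regularity results}

From now on $1\le r\le\infty$ and $p=2r/(r+1)$, with $p=2$ if $r=\infty$. We set
$$E_r=\liminf_{\eps\to0}\frac{\|w-g_\eps\|_r}{\eps}.$$
By Lemma \ref{compare}, $E_r\le2\max f\cdot\liminf_{\eps\to0}\eps^{-1}\|v-v_\eps\|_r$.

\subsection{A Sobolev estimate}

\begin{theo}\label{inverse}
Assume that $E_r<\infty$. Then $v\in BV(\Omega)$ if $r=1$, and $v\in W^{1,p}(\Omega)$ if $r>1$. Moreover
\begin{equation}\label{main}
\|Dw-b\|_p^2\le2M\operatorname{Per}(K)\,E_r,
\end{equation}
where the norm is the total mass if $r=1$, and $\operatorname{Per}(K)$ is the perimeter of $K$.
\end{theo}
\preuve Along a sequence that realizes $E_r$, we may assume that $(w-g_\eps)/\eps$ converges weakly-$*$ to a nonnegative measure $\nu$ on $K$. If $r=1$, its mass is at most $E_1$. If $r>1$, it has a density with $\|\nu\|_r\le E_r$.

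Fix $\xi\in\R^d$ and $0\le\varphi\in\mathcal C_c^\infty(\Omega)$. For small $\eps$ and $z\in\operatorname{supp}\varphi$, inequality (\ref{key}) with $y=z+\eps\xi$ reads
$$\frac{w(z+\eps\xi)-w(z)}\eps-b(z)\cdot\xi\le\frac{(w-g_\eps)(z+\eps\xi)}\eps+\frac{B(z+\eps\xi,z)}{\eps^2}+c\eps|\xi|^2.$$
We multiply by $\varphi(z)$ and integrate. Since $q=\nabla\psi$ almost everywhere,
$$\int\varphi(z)\frac{B(z+\eps\xi,z)}{\eps^2}\,dz=\int\psi(z)\,\frac{\varphi(z-\eps\xi)-\varphi(z)+\eps\xi\cdot\nabla\varphi(z)}{\eps^2}\,dz,$$
and this tends to $\frac12\int\psi\;\xi^TD^2\varphi\,\xi$. Therefore the distribution $\sigma=Dw-b$ satisfies
\begin{equation}\label{matrix}
\xi\cdot\sigma\le\nu+\tfrac12\,\xi^TD^2\psi\,\xi\qquad\text{in }\Omega,\quad\forall\xi\in\R^d.
\end{equation}

As $\psi$ is convex and $M$-Lipschitz, $\mu=\Delta\psi$ is a nonnegative measure and $\xi^TD^2\psi\,\xi\le|\xi|^2\mu$. The divergence theorem, applied to mollifications of $\psi$ on convex subsets of $\Omega$, gives $\mu(\Omega)\le M\operatorname{Per}(K)$. Using $\pm\xi$ in (\ref{matrix}), we see that $\sigma$ is a finite measure.

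Take densities with respect to a common dominating measure. Almost everywhere, $\xi\cdot\sigma\le\nu+\frac12|\xi|^2\mu$ for all rational $\xi$, hence for all $\xi$. Optimizing in $\xi$ gives
\begin{equation}\label{cs}
|\sigma|^2\le2\nu\mu .
\end{equation}
For $r=1$, (\ref{main}) follows from the Cauchy--Schwarz inequality. For $r>1$, (\ref{cs}) shows that $\sigma$ is absolutely continuous, because $\nu$ is. Since $\frac p{2r}+\frac p2=1$, H\"older's inequality gives $\|\sigma\|_p^2\le2\|\nu\|_r\,\mu(\Omega)$.

Finally $b$ is bounded and $w$ is bounded away from $0$, so $v=\sqrt w$ has the stated regularity. \findemo

\begin{cor}\label{satur}
If $\liminf_{\eps\to0}\eps^{-1}\|v-v_\eps\|_1=0$, then $v$ agrees almost everywhere with a Lipschitz function whose gradient is $\nabla_yf(y,x(y))$. If in addition $f$ does not depend on $y$, then $v$ is almost everywhere constant.
\end{cor}
\preuve By (\ref{main}), $Dw=b=2v\,\nabla_yf(y,x(y))$, which is bounded. \findemo

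This applies to any ball in $K$. So estimates of order $o(\eps)$, such as those given at the optimal decision in \cite[Section 4.2]{BH}, can hold uniformly on an open set only in this degenerate case.

\begin{cor}\label{jump}
If $d\ge2$ and $E_1<\infty$, then countably many $\mathcal C^2$ hypersurfaces cover the jump set $J$ of $v$, up to an $\mathcal H^{d-1}$-null set.
\end{cor}
\preuve Let $\Sigma$ be the set where $\psi$ is not differentiable. The $BV$ map $\nabla\psi$ is approximately continuous outside $\Sigma$, and $J$ is $\sigma$-finite for $\mathcal H^{d-1}$. Hence $\mu(J\setminus\Sigma)=0$ by \cite[Lemma 3.76]{AFP}. By (\ref{cs}), $|Dw|(J\setminus\Sigma)=0$. On $J$ we have $|Dw|\ge|w^+-w^-|\,\mathcal H^{d-1}$, so $\mathcal H^{d-1}(J\setminus\Sigma)=0$. By Alberti's theorem \cite{A}, the nondifferentiability set of a convex function has the stated covering property. \findemo

\begin{rem}
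The proof of Theorem \ref{inverse} does not use convexity in $x$. Its conclusions on $w$ therefore hold for the value function penalty $g_\eps$ studied in \cite{KKWN}, with any $\mathcal C^2$ functions $F,h$ and any compact set $C$.
\end{rem}

\begin{rem}
The assumption $E_1<\infty$ holds whenever the leader prices every variable of the follower, that is, $h(y,x)=h_0(x)-y\cdot x$. Here $\psi$ is defined on $\R^d$ and $\cS=\partial\psi$. The optimality condition gives $x_\eps\in\partial\psi(y')$ for some $y'$ with $|y'-y|\le\rho=c\eps$. With $R=2\sqrt d\,\rho$ and the canonical basis $(\mathbf e_i)$, put
$$\omega(y)=\sum_i\big[\psi(y+R\mathbf e_i)+\psi(y-R\mathbf e_i)-2\psi(y)\big].$$
The convex function $B(\cdot,y)$ lies between $0$ and $\omega(y)$ on the ball of center $y$ and radius $2\rho$. Hence $|x_\eps-x(y)|\le\omega(y)/\rho$. Since $D^2\psi$ is locally finite, $\int_K\omega\le cR^2$, and so $\|v-v_\eps\|_1\le c\eps$. Similar bounds on subdifferentials appear in \cite{CDM}.
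\end{rem}

\subsection{Continuity and existence of solutions}

\begin{theo}\label{morrey}
Assume that $r>d$ and $\|v-v_\eps\|_r=O(\eps)$. Let $\beta=(r-d)/(r+d)$, with $\beta=1$ if $r=\infty$. Then $\sup_K(v-v_\eps)=O(\eps^\beta)$, and $v$ is H\"older continuous with exponent $\beta/(1+\beta)$. In particular $v$ attains its maximum, and every cluster point of maximizers of $v_\eps$ is a maximizer of $v$.
\end{theo}
\preuve The function $G=g_{\eps/2}-g_\eps$ is bounded and $c/\eps$-Lipschitz, and $\|G\|_r\le c\eps$. Let $A=\max|G|$. Since $K$ is a convex body, $|G|\ge A/2$ on a subset of $K$ of measure at least $c(A\eps)^d$. For $r<\infty$ this gives $A^r(A\eps)^d\le c\eps^r$. So $A\le c\eps^\beta$, which is also true for $r=\infty$.

We sum these bounds over $\eps,\eps/2,\dots$ and use the pointwise convergence of $g_\eps$ to $w$. This gives $\sup_K(w-g_\eps)\le c\eps^\beta$, and Lemma \ref{compare} gives the same bound for $v-v_\eps$. Finally $|w(y)-w(z)|\le c\eps^\beta+c|y-z|/\eps$, and we take $\eps=|y-z|^{1/(1+\beta)}$. \findemo

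\begin{rem}
The condition $r>d$ is sharp. On the unit ball, let $v(y)=3-|y|$ for $y\ne0$ and $v(0)=1$. Take $\psi(y)=|y|+|y|^2$ with $q(0)=0$. Then $e_\lambda(y)\le\lambda/4+(2-|y|/\lambda)_+$. Lemma \ref{realize} gives a problem with $\|v-v_\eps\|_d=O(\eps)$, although $v$ has no maximizer.

In this example $|\nabla_xh|\ge1$. So the slope condition of \cite[Theorem 3.1]{BH} does not by itself ensure that a pessimistic solution exists. We do not use that theorem.
\end{rem}

\section{Error estimates}

We say that a function $v:K\to(0,\infty)$ \emph{allows} an error estimate if it is the pessimistic objective of some problem that satisfies this estimate.

\subsection{One leader variable}

\begin{theo}\label{one}
Let $K=[0,1]$. A function $v:K\to(0,\infty)$ allows the estimate $\|v-v_\eps\|_r=O(\eps)$ if and only if
\begin{itemize}
\item for $r>1$: $v$ is absolutely continuous and $v'\in L^p$;
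\item for $r=1$: $v$ is lsc and has finite pointwise variation.
\end{itemize}
\end{theo}
\preuve \emph{Necessity.} For $r>1$ we combine Theorems \ref{inverse} and \ref{morrey}.

For $r=1$, Theorem \ref{inverse} gives a right-continuous function $\tilde w$ of finite variation with $\tilde w=w$ almost everywhere. We must control the exceptional points. For $z<1$ put
$$\delta(z)=\tilde w(z)-w(z),\qquad k(z)=\psi'_+(z)-q(z).$$
Both are nonnegative, the first because $w$ is lsc. The intervals $[q(z),\psi'_+(z)]$ lie in $[-M,M]$ and have disjoint interiors, so $\sum_zk(z)\le2M$. By (\ref{key}), for almost every $y$,
$$(w-g_\eps)(y)\ge\big(\tilde w(y)-w(z)-c|y-z|-B(y,z)/\eps\big)_+ .$$
Substituting $y=z+\eps\tau$ and using Fatou's lemma, we get for every $T>0$
$$\liminf_{\eps\to0}\frac1\eps\int_z^{z+\eps T}(w-g_\eps)\ge\int_0^T\big(\delta(z)-k(z)\tau\big)_+\,d\tau .$$
For finitely many points $z$, the intervals $[z,z+\eps T]$ are disjoint when $\eps$ is small. Letting $T\to\infty$, we find that $k>0$ wherever $\delta>0$, and that $\sum_{\delta>0}\delta^2/(2k)\le E_1$. By the Cauchy--Schwarz inequality, $\sum_z\delta(z)\le2\sqrt{ME_1}$. Hence $w$ has finite variation, and so has $v$.

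\emph{Sufficiency for $r>1$.} Let $G(y)$ be the supremum of the means of $|v'|$ over the closed subintervals of $K$ that contain $y$. Since $p>1$, the Hardy--Littlewood theorem gives $G\in L^p$. (Bounding increments by a maximal function is a standard device, see \cite{H}.) Take
$$\psi'(y)=q(y)=2y+\int_0^yG^p .$$
Let $I$ be the interval between $y$ and $z\neq y$, and let $A=|v(y)-v(z)|/|y-z|$. We have $G\ge A$ on $I$, so
\begin{equation}\label{maximal}
B(y,z)-|y-z|^2=\int_I|y-\tau|\,G(\tau)^p\,d\tau\ge\tfrac12A^p|y-z|^2 .
\end{equation}
As $p\le2$ and $A\le G(y)$, it follows that $|v(y)-v(z)|^2\le2G(y)^{2-p}B(y,z)$. Therefore $e_\lambda\le\frac\lambda2G^{2-p}$. The function $G^{2-p}$ belongs to $L^r$, since $(2-p)r=p$ if $r<\infty$, and $p=2$ otherwise. Lemma \ref{realize} concludes.

\emph{Sufficiency for $r=1$.} Let $V(y)$ be the variation of $v$ on $[0,y]$, extended by constants outside $K$. Take $q(y)=2y+V(y)$ and $\psi(y)=\int_0^yq$. For $z<y$ we have $v(y)-v(z)\le V(y)-V(z)$. If moreover $z<y-\lambda$, then
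$$B(y,z)\ge\int_{y-\lambda}^y\big(V(\tau)-V(z)\big)\,d\tau\ge\lambda\big(V(y-\lambda)-V(z)\big).$$
So for every $z<y$,
$$v(y)-v(z)-B(y,z)/\lambda\le V(y)-V(y-\lambda).$$
The case $z>y$ is symmetric. Hence $e_\lambda(y)\le V(y+\lambda)-V(y-\lambda)$ and $\|e_\lambda\|_1\le2\lambda V(1)$. Lemma \ref{realize} concludes. \findemo

\begin{rem}\label{takagi}
Taking functions of $y_1$ alone shows that the exponent $p$ in Theorem \ref{inverse} is optimal in every dimension. The rate cannot be relaxed much either. Let $v$ be $1$ plus the Takagi function, which is nowhere differentiable and has modulus of continuity $O(\rho\log(1/\rho))$. With $\psi=|y|^2$ we get $e_\lambda=O(\lambda\log^2\lambda)$. So $v$ allows the uniform error $O(\eps\log^2\eps)$.
\end{rem}

\subsection{Several leader variables}

For $d\ge2$ the converse of Theorem \ref{inverse} is false. Let $\gamma$ be a primitive of a continuous function that is nowhere approximately differentiable \cite{J}. Its graph meets every $\mathcal C^2$ curve in a set of zero length. The function equal to $2$ strictly above this graph and to $1$ elsewhere is lsc and $BV$. By Corollary \ref{jump} it does not allow a linear error in $L^1$.

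We can still describe exactly the objectives that allow a uniform or an almost everywhere estimate. Condition (iii) below involves $v$ only. It is in the spirit of cyclic monotonicity \cite{R}, with stationary Markov chains in place of cycles.

\begin{theo}\label{uniform}
For $v:K\to(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] $v$ allows the estimate $\|v-v_\eps\|_\infty=O(\eps)$.
\item[(ii)] There is a potential such that $(v(y)-v(z))_+^2\le B(y,z)$ for all $y,z\in K$.
\item[(iii)] There is $N$ such that, for all $z_1,\dots,z_m\in K$ and all $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}=\sum_j\pi_{ji}$ for each $i$,
$$\sum_{i,j}\pi_{ij}\big(v(z_j)-v(z_i)\big)_+^2\le N\sum_i\Big|\sum_j\pi_{ij}(z_j-z_i)\Big| .$$
\end{itemize}
\end{theo}
\preuve (i)$\Rightarrow$(ii). By Theorem \ref{morrey} and (\ref{key}),
$$w(y)-w(z)\le c\eps+c|y-z|+B(y,z)/\eps$$
for small $\eps$. Since $w$ is bounded, this holds for all $\eps>0$ with a larger $c$. Minimizing in $\eps$ gives $(v(y)-v(z))_+^2\le c\,(B(y,z)+|y-z|^2)$. We take the potential $c(\psi+|y|^2)$.

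(ii)$\Rightarrow$(i). The function $v$ is continuous, since $B(y,z)\le2\sup|q|\,|y-z|$. We add $|y|^2$ to $\psi$. Then $e_\lambda\le\lambda/4$, and Lemma \ref{realize} applies.

(ii)$\Rightarrow$(iii). We sum the inequalities for $(y,z)=(z_j,z_i)$ with weights $\pi_{ij}$. The terms in $\psi$ cancel, and $N=\sup|q|$ is suitable.

(iii)$\Rightarrow$(ii). Fix $z_1,\dots,z_m$. Let $\Gamma$ be the set of matrices with entries
$$\psi_j-\psi_i-q_i\cdot(z_j-z_i)-\rho_{ij},\qquad \psi_i\in\R,\quad|q_i|\le N,\quad\rho_{ij}\ge0.$$
It is the sum of a polyhedral cone and a compact convex set, so it is closed and convex. A linear form $\pi$ is bounded above on $\Gamma$ only if $\pi$ is as in (iii). Its supremum on $\Gamma$ is then the right-hand side of (iii). By the separation theorem, the matrix with entries $(v(z_j)-v(z_i))_+^2$ belongs to $\Gamma$.

Thus (ii) can be satisfied on every finite set, with $|q|\le N$. Any such $\psi$ is $N$-Lipschitz, and we may normalize it to vanish at a fixed point. Tychonoff's theorem then gives a solution on all of $K$. \findemo

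Up to a logarithm, these conditions amount to a differential inequality.

\begin{prop}\label{differential}
If $v$ allows a uniform error $O(\eps)$, then $v\in W^{1,2}(\Omega)\cap\mathcal C(K)$ and
\begin{equation}\label{hess}
\nabla v\otimes\nabla v\le D^2\psi\quad\text{in }\Omega,\qquad\text{for some Lipschitz convex }\psi .
\end{equation}
Conversely, a positive $v\in W^{1,2}(\Omega)\cap\mathcal C(K)$ that satisfies (\ref{hess}) allows a uniform error $O(\eps\log(1/\eps))$.
\end{prop}
\preuve In (\ref{matrix}) we now have $\nu\le E_\infty$. Taking absolutely continuous parts and scaling $\xi$ gives $\sigma\otimes\sigma\le2E_\infty D^2\psi$. Since $b$ is bounded, (\ref{hess}) holds with $c(\psi+|y|^2)$ in place of $\psi$.

For the converse, suppose first that $v$ and $\psi$ are smooth and $q=\nabla\psi$. Put $\phi(t)=\psi(z+t(y-z))$. Then
$$B(y,z)=\int_0^1(1-t)\phi'',\qquad\int_0^1\phi''\le L:=2\operatorname{Lip}(\psi)\operatorname{diam}K.$$
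Applying the Cauchy--Schwarz inequality on $[0,1-\tau]$ and on $[1-\tau,1]$, we get for $0<\tau<1$
\begin{equation}\label{log}
|v(y)-v(z)|\le\int_0^1\sqrt{\phi''}\le\sqrt{B(y,z)\log(1/\tau)}+\sqrt{L\tau}.
\end{equation}

In general we mollify $v$ and $\psi$, which preserves (\ref{hess}) on the inner parallel sets of $K$ by Jensen's inequality. For each $z\in K$, let $q(z)$ be a limit of gradients of the mollified $\psi$ at points of these sets tending to $z$. Passing to the limit shows that $(\psi,q)$ is a potential and that the bound (\ref{log}) holds on $K\times K$. We add $|y|^2$ to $\psi$ and take $\tau=\lambda^2$. Then $e_\lambda\le\frac\lambda2\log(1/\lambda)+\sqrt L\,\lambda$, and Lemma \ref{realize} applies. \findemo

\begin{prop}\label{pointwise}
Let $0<\alpha\le1$ and $\theta=2\alpha/(1+\alpha)$. A bounded lsc function $v>0$ allows the estimate ``$v(y)-v_\eps(y)=O(\eps^\alpha)$ for almost every $y$'' if and only if, for almost every $y$, there is $c_y$ such that
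$$v(z)\ge v(y)-c_y|z-y|^\theta\qquad\forall z\in K.$$
\end{prop}
\preuve Assume the estimate. By Alexandrov's theorem (see \cite[Theorem 17]{RW}) and the boundedness of $q$, almost every $y$ satisfies $|q(z)-q(y)|\le c_y|z-y|$ for all $z$. Hence
$$B(y,z)\le(q(y)-q(z))\cdot(y-z)\le c_y|y-z|^2.$$
Now (\ref{key}) gives $w(y)-w(z)\le c_y'\big(\eps^\alpha+|y-z|+|y-z|^2/\eps\big)$. We take $\eps=|y-z|^{2/(1+\alpha)}$.

Conversely, with $\psi=|y|^2$ we have $e_\lambda(y)\le\sup_{\rho\geq0}(c_y\rho^\theta-\rho^2/\lambda)=O(\lambda^\alpha)$. Lemma \ref{realize} applies. \findemo

\subsection{The regularized objective}

Because the penalty is a square, Theorem \ref{inverse} applies to $v_\eps$ itself with no further assumption.

\begin{theo}\label{regularized}
For every problem and every $0<\eps\le1$, we have $v_\eps\in W^{1,2}(\Omega)$ and $\|\nabla v_\eps\|_2^2\le c/\eps$. Conversely, let $K=[0,1]$ and fix $\eps>0$. Every positive absolutely continuous function $u$ with $u'\in L^2$ is the regularized objective $v_\eps$ of some problem.
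\end{theo}
\preuve By the first order condition and convexity, $x_\eps\in\cS_\eps(y)$ also minimizes $h+2\eps v_\eps(y)f$ on $C$. Let $\eps'>\eps$. Adding the two optimality inequalities gives $(\eps'v_{\eps'}-\eps v_\eps)(v_{\eps'}-v_\eps)\le0$. As $v_{\eps'}\le v_\eps$, we get $\eps'v_{\eps'}\ge\eps v_\eps$. Hence
$$0\le w_\eps-w_{\eps+\delta}\le2\delta\max F/\eps .$$
The problem with follower's cost $h+\eps F$ has pessimistic objective $v_\eps$ and regularized objectives $v_{\eps+\delta}$. So it satisfies $E_\infty\le2\max F/\eps$, and its constant $M$ is bounded for $\eps\le1$. Theorem \ref{inverse} gives the first claim.

For the converse, let $G$ be the maximal function of $|u'|$ and take $\psi'=q=2\eps\int_0^yG^2$. As in (\ref{maximal}), $B(y,z)\ge\eps(u(y)-u(z))^2$. We keep $h=s-ay$ and $f=t$. Let $C$ be the closed convex hull of the points
$$X(z)=\big(q(z),\ q(z)z-\psi(z)-\eps u(z)^2,\ u(z)\big).$$
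The affine function $x\mapsto h(y,x)+\psi(y)+\eps(2u(y)t-u(y)^2)$ takes the value $B(y,z)-\eps(u(y)-u(z))^2\ge0$ at $X(z)$. So it is nonnegative on $C$, which means that
$$h(y,x)+\eps t^2+\psi(y)\ge\eps(t-u(y))^2\qquad\forall x\in C.$$
Both sides vanish at $X(y)$. Hence $t=u(y)$ on $\cS_\eps(y)$. \findemo

\section{Conclusion}

A linear error estimate for this regularization is itself a regularity assumption on the pessimistic objective. For one leader variable we have identified it exactly, in every $L^r$ norm. Our converse constructions use bilinear data on convex sets that are in general not polyhedral.

Two points remain open for $d\ge2$. We do not know whether the logarithm in Proposition \ref{differential} can be removed, as it can for $d=1$. For $r<\infty$, we have no intrinsic description of the objectives that allow a linear error in $L^r$.

\end{document}
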